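# Random Switching Beats Every Deterministic Rule for Placing Conjugate Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method Acc-Prox-CG-SARAH-ST of Wang and Peng takes plain gradient steps and only occasionally a conjugate or line-search step. It is modeled on the probabilistic estimator PAGE, but it replaces the coin by a periodic pattern. We ask whether the coin matters, and we show that it does, even with exact gradients. Suppose that $q$ of $N=tq$ iterations may be arbitrary steps with exact subspace searches, while the others are gradient steps of size $1/L$. For $L$-smooth convex functions and initial distance $R$, the best deterministic method has worst-case error $(1+o(1))LR^2/(Nq)$, however adaptively it switches. An explicit method with random switching times and no line search does strictly better for every $t\ge12$, with a constant that tends to $48/55$. No randomized span method has a constant below $1/2$. On ill-conditioned strongly convex problems the gain appears in the linear rate, so the separation is exponential in $q$. The convex result extends to composite objectives.

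## 1 Introduction

We consider the problem
$$\min_{w\in\mathbb R^d}\ P(w)=f(w)+\varphi(w),\tag{1.1}$$
where $f$ has an $L$-Lipschitz gradient and $\varphi$ is proper, closed and convex. For finite sums $f$, Wang and Peng (2023) [1] combine SARAH estimators with conjugate directions and Wolfe line searches. To save line searches, their variant Acc-Prox-CG-SARAH-ST takes one conjugate step and one line search per period, and fixed-size steps otherwise. We study when such expensive steps should be taken.

To isolate this issue, we take $f$ convex and the gradients exact, as they are in [1] with a full batch. We set $\varphi=0$ until Section 5.

### 1.1 Optimal First-Order Methods

When every step is unrestricted, the deterministic theory is exact. The optimal error for smooth convex functions is asymptotic to $LR^2/N^2$ (Kim and Fessler, 2016 [2]; Drori, 2017 [3]). For condition number $\kappa$, the optimal contraction factor is $1-\kappa^{-1/2}$ (Van Scoy et al., 2018 [4]; Drori and Taylor, 2022 [5]; Taylor and Drori, 2023 [6]). Jang et al. (2023) [7] proved that a generalization of Güler's second method [8] is exactly optimal for proximal steps of prescribed lengths. In high dimension, randomization does not improve the order $N^{-2}$ (Woodworth and Srebro, 2016 [9]).

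### 1.2 Switching Methods

Occasional extrapolation of gradient descent is analyzed by Luner and Grimmer (2024) [10] and in [11]. For $q$ Nesterov steps around inner loops of length $t$, Khaled et al. (2025) [12] state a bound whose noiseless part is $4LR^2/(tq^2)$. These works fix the switching times in advance.

L-SVRG (Kovalev et al., 2020 [13]) and PAGE (Li et al., 2021 [14]) switch by coin flips. Their guarantees match those of periodic counterparts in order. Randomly truncated inner solvers are used to reduce bias by Asi et al. (2021) [15] and Carmon et al. (2022) [16]. Altschuler and Parrilo (2024) [17] accelerate gradient descent on separable functions by random step sizes.

### 1.3 Motivation

Wang and Peng write their switch in the form of PAGE, but take the probabilities to be a periodic sequence of zeros and ones. Is anything lost? With exact gradients there is no sampling error for a coin to control, and one might expect an adaptive test to be more useful than a coin. We prove the opposite. We know of no earlier separation between random switching and all deterministic switching rules.

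Put
$$t_r=\tfrac{55}{48}\left(t-\tfrac32\right),$$
so that $t_r>t$ for $t\ge12$. Our contributions are as follows; see also Table 1.

- **(a)** We prove lower bounds for all deterministic methods, including those with adaptive switching and exact subspace searches. They show that adaptivity gains nothing asymptotically over a periodic baseline.
- **(b)** We construct a randomized method that pays for period $t$ and obtains the guarantee of period $t_r$. This improves the constant for convex problems and the linear rate for strongly convex problems.
- **(c)** We show that randomized span methods gain at most a factor of two on convex problems.
- **(d)** We extend the convex separation to composite problems.

| Method or class | Constant in $LR^2/(tq^2)$ | Exponent of the distance per period, $\kappa\to\infty$ |
|---|---|---|
| Best deterministic method, $t=1$ [2–6] | $1$ | $\sqrt{1/\kappa}$ |
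| Periodic Nesterov steps, as stated in [12] | $\le4$ | |
| **Best deterministic method, any $t$** | $1$ | $\sqrt{t/\kappa}$ |
| **Algorithm 1** | $\le t/t_r\to48/55$ | $\ge\sqrt{t_r/\kappa}$ |
| **Any randomized span method** | $\ge1/2$ | |

*Table 1. Asymptotic guarantees with $N=tq$ iterations and at most $q$ conjugate steps. The bold rows are proved here.*

## 2 Preliminaries

### 2.1 Plain and Conjugate Steps

A *switching method* generates $w_0,\dots,w_N$ and outputs $w_N$. At iteration $k$ it receives $f(w_k)$ and $\nabla f(w_k)$. Using everything received so far, it then chooses one of two steps.

- A **plain step** sets $w_{k+1}=w_k-\nabla f(w_k)/L$.
- A **conjugate step** first receives the whole restriction of $f$ to
$$E_k=w_0+\operatorname{span}\{w_i-w_0,\ \nabla f(w_i):i\le k\},$$
and then chooses any $w_{k+1}\in\mathbb R^d$.

Conjugate steps thus include all conjugate gradient formulas, momentum steps and line searches in $E_k$. A search counts as a conjugate step even if its result is discarded. With a full batch, $\gamma=1$ and $\eta_f=1/L$, the switching variant of [1] is a deterministic method of this kind.

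A *span method* always chooses $w_{k+1}\in E_k$. A *randomized method* may also use random numbers, and the objective is fixed before they are drawn.

### 2.2 Fundamental Assumptions

**Assumption 1.** The function $f$ is convex and $L$-smooth, and has a minimizer $w_\star$ with $\|w_0-w_\star\|\le R$.

**Assumption 2** (used only where stated). The function $f$ is $\mu$-strongly convex, and $\kappa=L/\mu>1$.

Methods may know $L,\mu,R,N,q$ and $f_\star=f(w_\star)$. By scaling, we take $L=1$ from now on.

### 2.3 Gradient Steps as Proximal Steps

A convex function $f$ is $1$-smooth if and only if it is the envelope
$$f(w)=\min_x\left\{h(x)+\tfrac12\|x-w\|^2\right\}$$
of a proper closed convex function $h$ (Moreau, 1965 [18]). In that case $\operatorname{prox}_h(w)=w-\nabla f(w)$ and
$$h(\operatorname{prox}_h(w))\le f(w)\le h(w).\tag{2.1}$$
The two functions have the same minimizers and minimum value. Their conjugates satisfy $f^*=h^*+\frac12\|\cdot\|^2$. Hence $f$ is $\mu$-strongly convex if and only if $h$ is $\frac{\mu}{1-\mu}$-strongly convex.

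Consider $n$ plain steps from a point $y$:
$$x_0=y,\qquad g_i=\nabla f(x_{i-1}),\qquad x_i=x_{i-1}-g_i,\qquad\Gamma_i=\|g_i\|^2.\tag{2.2}$$
Since $g_i\in\partial h(x_i)$, the affine function $\ell_i(x)=h(x_i)+\langle g_i,x-x_i\rangle$ is a minorant of $h$. In particular, $h(x_{i-1})\ge h(x_i)+\Gamma_i$. Together with nonexpansiveness of the proximal map, this gives
$$\Gamma_1\ge\dots\ge\Gamma_n,\qquad \ell_i(x_i)\ge h(x_n)+\sum_{k=i+1}^n\Gamma_k.\tag{2.3}$$

## 3 Algorithms

An *inner loop* has a starting point $y$, a horizon $n$, a length $T\in\{1,\dots,n\}$, and parameters $\theta,\omega>0$. It computes only $g_1,\dots,g_T$ in (2.2). With $a=\omega-T/(2\theta)$, it returns
$$G=\frac{y-x_T}{2\theta}+a\,g_T,\qquad \hat x=x_T-\frac{n-T}{2}\,g_T,\qquad \varepsilon=\frac38(n-T).\tag{3.1}$$
We use two kinds of inner loop.

- A **full loop** has $T=n$, $\omega=1$ and $n/2\le\theta<n$.
- A **random loop** has $n\ge2$ and $\theta=8n/9$. It draws a fresh $U$ with density $2u$ on $(0,1)$, and sets $T=\lceil nU\rceil$ and $\omega=U+\frac13$.

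In both cases $\mathbb E\omega=1$ and $a\ge0$. For a random loop, the latter follows from $T/(2\theta)\le\frac9{16}(U+\frac1n)\le\omega$. In the language of PAGE, a random loop that reaches its $i$-th gradient stops there with probability $(2i-1)/(n^2-(i-1)^2)$.

> **Algorithm 1 (random switching).**
>
> **Input:** $w_0$, $S\ge1$, $\lambda\ge2$, $m\ge0$, and $\tau_1,\dots,\tau_S\in(0,1]$.
>
> Set $\hat x_0=z_0=w_0-\nabla f(w_0)$ and $\varepsilon_0=0$. For $j=1,\dots,S$:
>
> 1. Set $y_j=(1-\tau_j)\hat x_{j-1}+\tau_jz_{j-1}$.
> 2. If $j<S$, run a random loop from $y_j$ with $n_j=\lceil\frac98(\lambda+\varepsilon_{j-1})\rceil$. If $j=S$, run a full loop from $y_j$ with $\theta_j=\lambda+\varepsilon_{j-1}$ and $n_j=\lceil\theta_j\rceil+1$. Call the result $(G_j,\hat x_j,\varepsilon_j)$.
> 3. Set $z_j=z_{j-1}-\dfrac{2\lambda}{\tau_j}\big(G_j+m(z_{j-1}-y_j)\big)$.
>
> **Output:** $\hat x_S$.

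> **Algorithm 2 (periodic baseline).** Choose $\lambda\in[t/2,t)$. Proceed as in Algorithm 1, but make every inner loop a full loop with $n_j=t$ and $\theta_j=\lambda$.

Both are span methods with $1+\sum_jT_j$ iterations and $S-1$ conjugate steps, namely the moves to $y_2,\dots,y_S$. They store $O(1)$ vectors and use neither function values nor line searches. In both,
$$\theta_j\ge\lambda+\varepsilon_{j-1}.\tag{3.2}$$

The point $\hat x$ predicts the endpoint $x_n$, which is usually not computed. The prediction is poor if the gradient changes just after time $T$. Against a deterministic rule, this can happen in every loop. Against a random rule, longer draws observe the same change and profit from it. Lemma 2 shows that the profit covers the loss on average.

## 4 Convergence Analysis

### 4.1 Optimality Criteria

Fix an integer $t\ge1$, and allow $N=tq$ iterations with at most $q$ conjugate steps. These are hard limits, also for randomized methods. Define
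$$\mathcal E=\inf\,\sup\frac{\mathbb E f(w_N)-f_\star}{R^2},\qquad \mathcal D=\inf\,\sup\frac{\mathbb E\|w_N-w_\star\|^2}{R^2}.$$
The infimum is over deterministic or randomized methods, indicated by the superscript $\mathrm{det}$ or $\mathrm{ran}$. The supremum is over all dimensions and all instances satisfying Assumption 1. For $\mathcal D$, the instances also satisfy Assumption 2 with a given $\kappa$.

### 4.2 A Useful Lemma

The unobserved endpoint of an inner loop lies in a known ball.

**Lemma 1.** *Every inner loop satisfies $\|\hat x-x_n\|^2\le\frac14(n-T)^2\Gamma_T$.*

*Proof.* Put $c=n-T$, $D=x_T-x_n$ and $I=\sum_{k=T+1}^n\Gamma_k$. The inequality $\ell_T(x_n)\le h(x_n)$ and (2.3) give $\langle g_T,D\rangle\ge I$. Cauchy–Schwarz gives $\|D\|^2\le cI$. Therefore
$$\|\hat x-x_n\|^2=\|D\|^2-c\langle g_T,D\rangle+\tfrac14c^2\Gamma_T\le\tfrac14c^2\Gamma_T.\qquad\square$$

Define the prediction penalty $\Pi=\|\hat x-x_n\|^2/(4\varepsilon)$, with $\Pi=0$ if $T=n$. By Lemma 1 and Young's inequality,
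$$\Pi\le\tfrac16(n-T)\Gamma_T,\qquad \langle v,\hat x-x_n\rangle\le\Pi+\varepsilon\|v\|^2\quad\text{for all }v.\tag{4.1}$$

### 4.3 Analysis of the Inner Loops

The next lemma is the key estimate. Like the analysis of Teboulle and Vaisbourd (2023) [19], it uses the monotonicity of the gradient norms.

**Lemma 2.** *For a full or random loop from a fixed point $y$, there is a deterministic convex combination $\ell$ of $\ell_1,\dots,\ell_n$, with slope $\bar g=\mathbb EG$, such that*
$$h(x_n)+\mathbb E\Pi\le\ell(y)-\theta\,\mathbb E\|G\|^2-K_0\|g_1\|^2.\tag{4.2}$$
*Here $K_0=1/(162n)$ for a random loop, and $K_0=\min\{1/(4\theta),\,n-\theta\}$ for a full loop.*

*Proof.* See Appendix A.

The following lemma bounds the number of iterations.

**Lemma 3.** *In Algorithm 1, $n_j\le4\lambda$ for all $j$. Moreover, for $b>0$,*
$$\mathbb P\Big(\sum_{j=1}^ST_j>S\big(\tfrac{48}{55}\lambda+\tfrac32\big)+4\lambda+b\Big)\le\exp\Big(-\frac{b^2}{8\lambda^2S}\Big).$$

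*Proof.* If $\varepsilon_{j-1}\le3\lambda/2$, then either rule in Step 2 gives $n_j\le4\lambda$, because $\lambda\ge2$. This in turn gives $\varepsilon_j\le3\lambda/2$, so the first claim follows by induction.

For $j<S$, put
$$Y_j=T_j+\tfrac{48}{55}\varepsilon_j=\frac{37T_j+18n_j}{55}\in[0,4\lambda].$$
Let $\mathbb E_j$ denote expectation conditional on the first $j-1$ loops. We have $\mathbb E_jT_j\le\frac23n_j+1$ and $n_j\le\frac98(\lambda+\varepsilon_{j-1})+1$. Hence
$$\mathbb E_jY_j\le\frac{128n_j+111}{165}\le\tfrac{48}{55}(\lambda+\varepsilon_{j-1})+\tfrac32.$$
After summation the terms $\varepsilon_j$ telescope, leaving
$$\sum_{j<S}T_j\le S\big(\tfrac{48}{55}\lambda+\tfrac32\big)+\sum_{j<S}(Y_j-\mathbb E_jY_j).$$
Now apply the Azuma–Hoeffding inequality and use $T_S\le4\lambda$. $\square$

### 4.4 Convergence Rates

The outer analysis adapts Güler's potential [8] by evaluating it at the unobserved endpoints. Write $x^{(j)}$ and $\Pi_j$ for the endpoint $x_n$ and the penalty of loop $j$. Set $x^{(0)}=\hat x_0$ and $\Pi_0=0$.

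**Theorem 1.** *Under Assumption 1, let $m=0$ and $\tau_j=2/(j+1)$. Then Algorithms 1 and 2 satisfy*
$$\mathbb Ef(\hat x_S)-f_\star\le\frac{R^2}{\lambda(S+1)^2}.$$

*Proof.* Translate so that $w_\star=0$ and $f_\star=0$. Put $V_j=h(x^{(j)})+\Pi_j\ge0$. Condition on the first $j-1$ loops, and take $\ell$ from Lemma 2 for loop $j$. Since $\ell\le h$, (4.1) gives
$$\ell(\hat x_{j-1})\le V_{j-1}+\varepsilon_{j-1}\|\bar g\|^2,\qquad \ell(z_{j-1})\le\langle\bar g,z_{j-1}\rangle.$$
Combine these inequalities with (4.2), (3.2) and $\|\bar g\|^2\le\mathbb E_j\|G_j\|^2$. We obtain
$$\begin{aligned}\mathbb E_jV_j&\le(1-\tau_j)V_{j-1}+\tau_j\langle\bar g,z_{j-1}\rangle-\lambda\,\mathbb E_j\|G_j\|^2\\&=(1-\tau_j)V_{j-1}+\frac{\tau_j^2}{4\lambda}\big(\|z_{j-1}\|^2-\mathbb E_j\|z_j\|^2\big).\end{aligned}$$
Multiplication by $\lambda(j+1)^2$ yields
$$\mathbb E_j\big[\lambda(j+1)^2V_j+\|z_j\|^2\big]\le\lambda(j^2-1)V_{j-1}+\|z_{j-1}\|^2.$$
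Thus $\lambda(S+1)^2\,\mathbb EV_S\le\|z_0\|^2\le R^2$. The last loop is full, so $f(\hat x_S)\le h(\hat x_S)=V_S$. $\square$

**Theorem 2.** *Under Assumptions 1 and 2, fix $\delta\in(0,1)$, and let $m=(1-\delta)\mu$ and $\tau_j=2\sqrt{m\lambda}$. There are $C,\mu_0>0$, depending only on $\lambda,t,\delta$, such that for $\mu\le\mu_0$ Algorithms 1 and 2 satisfy*
$$\mathbb E\|\hat x_S-w_\star\|^2\le\frac{3R^2}{\delta\mu}\big(1-2\sqrt{m\lambda}+C\mu\big)^S.$$

*Proof.* See Appendix B.

### 4.5 Lower Bounds and the Separation

**Theorem 3.** *Fix $t\ge1$.*

1. *We have $\liminf_{q\to\infty}tq^2\mathcal E^{\rm det}\ge1$.*
2. *For every $\delta>0$ there is $\kappa_0$ such that, for each $\kappa\ge\kappa_0$ and all sufficiently large $q$,*
$$\mathcal D^{\rm det}\ge e^{-2(1+\delta)q\sqrt{t/\kappa}}.$$

*Proof.* See Appendix C.

We can now answer the question of Section 1.3.

**Corollary 1.** *Fix $t\ge4$. Then*
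$$\lim_{q\to\infty}tq^2\mathcal E^{\rm det}=1,\qquad\limsup_{q\to\infty}tq^2\mathcal E^{\rm ran}\le\frac t{t_r}.$$
*For every $\delta\in(0,1)$ there is $\kappa_0$ such that, for each $\kappa\ge\kappa_0$ and all sufficiently large $q$,*
$$e^{-2(1+\delta)q\sqrt{t/\kappa}}\le\mathcal D^{\rm det}\le e^{-2(1-\delta)q\sqrt{t/\kappa}},\qquad\mathcal D^{\rm ran}\le e^{-2(1-\delta)q\sqrt{t_r/\kappa}}.$$
*In particular, let $t\ge12$. Then random switching has a strictly smaller asymptotic constant, and for large $\kappa$ the ratio $\mathcal D^{\rm ran}/\mathcal D^{\rm det}$ decays exponentially in $q$.*

*Proof.* The lower bounds are Theorem 3. For the upper bounds, take $S=q-1$ and fill unused iterations with plain steps. These increase neither the objective nor the distance to $w_\star$.

Algorithm 2 uses $1+t(q-1)\le N$ iterations. Theorems 1 and 2, with $\lambda$ close to $t$, give the deterministic upper bounds.

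For Algorithm 1, fix $\lambda\in[2,t_r)$, so that $\frac{48}{55}\lambda+\frac32<t$. The lengths $T_j$ do not depend on $f$ and can be drawn in advance. If $1+\sum_jT_j>N$, run plain gradient descent instead. By Lemma 3, this event has probability at most $e^{-cq}$ for large $q$, where $c>0$ depends only on $t$ and $\lambda$. On this event both errors are at most $R^2$.

The bounds of Theorems 1 and 2 therefore increase by at most $R^2e^{-cq}$. In the convex case this term is negligible. In the strongly convex case it is negligible once $2\sqrt{t_r/\kappa}<c$. Finally, take $\lambda$ close to $t_r$ and the parameter $\delta$ of Theorem 2 small. $\square$

**Further Discussion on the Size of the Gain.** For span methods, no use of randomness can improve the convex constant by more than a factor of two.

**Theorem 4.** *Fix $t\ge1$. For each $q$ there is one instance satisfying Assumption 1 on which every span method, for every outcome of its random numbers, has*
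$$f(w_N)-f_\star\ge\Big(\frac12-o(1)\Big)\frac{R^2}{tq^2}\qquad(q\to\infty).$$

*Proof.* See Appendix D.

## 5 A Composite Variant

We return to (1.1), with $f$ convex and $1$-smooth and a minimizer $w_\star$ of $P$ within distance $R$ of $w_0$. Each iteration now evaluates the map $w\mapsto\operatorname{prox}_\varphi(w-\nabla f(w))$ once, and a plain step moves to its value. Theorem 3 still applies, because $\varphi=0$ is allowed.

Modify Algorithm 1 as follows. Use this map for the initial step and in (2.2), with $g_i=x_{i-1}-x_i$. Require $\lambda\ge312$, and set $T=\max\{\lceil nU\rceil,208\}$ in random loops. We still have $T\le n$. Also $a\ge0$, since $208/(2\theta)\le1/3$.

**Theorem 5.** *For all sufficiently large $t$, the modified method can be run with $N=tq$ iterations and at most $q$ conjugate steps so that*
$$\limsup_{q\to\infty}\ tq^2\sup\frac{\mathbb EP(w_N)-P(w_\star)}{R^2}\le\frac{48}{55}+O(1/t).$$

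*Proof.* See Appendix E.

## 6 Conclusions

Replacing the coin in a switching method by a deterministic rule has a cost that adaptivity and exact searches cannot recover. The cost is a constant factor on convex problems, and a strictly worse linear rate on ill-conditioned strongly convex problems.

We have not determined the best randomized constant. For span methods and long periods, it lies between $1/2$ and $48/55$. Our results are worst-case statements for exact gradients and do not cover mini-batch noise or nonconvex objectives.

## Appendix

### A. Proof of Lemma 2

The trajectory $x_0,\dots,x_n$ does not depend on $T$ or $\omega$. Define
$$\Lambda=\frac1{2\theta}\sum_{i=1}^T\ell_i+a\,\ell_T,\qquad \ell=\mathbb E\Lambda.$$
The function $\Lambda$ has slope $G$, and its coefficients are nonnegative with sum $\omega$. Since $\mathbb E\omega=1$, the function $\ell$ is a convex combination of the $\ell_i$ with slope $\bar g$.

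We have $\ell_i(y)=\ell_i(x_i)+\langle g_i,y-x_i\rangle$ and
$$\sum_{i=1}^T\langle g_i,y-x_i\rangle=\tfrac12\|y-x_T\|^2+\tfrac12\sum_{i=1}^T\Gamma_i.$$
When $\theta\|G\|^2$ is expanded by (3.1), the terms containing $y-x_T$ cancel:
$$\Lambda(y)-\theta\|G\|^2=\frac1{2\theta}\sum_{i=1}^T\big(\ell_i(x_i)+\tfrac12\Gamma_i\big)+a\,\ell_T(x_T)-\theta a^2\Gamma_T.\tag{A.1}$$
Apply (2.3), (4.1) and $\mathbb E\omega=1$. This gives
$$\ell(y)-\theta\,\mathbb E\|G\|^2-h(x_n)-\mathbb E\Pi\ge\mathbb E\,\mathcal L(\Gamma),$$
where
$$\mathcal L(\Gamma)=\frac1{2\theta}\sum_{i=1}^T\Big(\frac{\Gamma_i}2+\sum_{k=i+1}^n\Gamma_k\Big)+a\sum_{k=T+1}^n\Gamma_k-\Big(\theta a^2+\frac{n-T}6\Big)\Gamma_T.$$

The form $\mathcal L$ is linear in $\Gamma$. Let $\mathbf 1_s$ be the vector whose first $s$ entries are $1$ and whose other entries are $0$. Since $\Gamma$ is nonincreasing, it is a nonnegative combination of $\mathbf 1_1,\dots,\mathbf 1_n$ with total weight $\Gamma_1$. It therefore suffices to show that $K(s):=\mathbb E\,\mathcal L(\mathbf 1_s)\ge K_0$ for $1\le s\le n$.

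If $T>s$, then $\mathcal L(\mathbf 1_s)=s^2/(4\theta)$. If $T\le s$, then
$$\mathcal L(\mathbf 1_s)=\frac{sT-T^2/2}{2\theta}+a(s-T)-\theta a^2-\frac{n-T}6=s\omega-\theta\omega^2-\frac{n-T}6.$$
For a full loop, this gives $K(s)=s^2/(4\theta)$ for $s<n$ and $K(n)=n-\theta$, as required.

For a random loop, put $u=s/n$. Then $\{T\le s\}=\{U\le u\}$ and $n-T\le n(1-U)$. Consequently,
$$\begin{aligned}\frac{K(s)}n&\ge\frac9{32}u^2(1-u^2)+\int_0^u2v\Big[u\big(v+\tfrac13\big)-\tfrac89\big(v+\tfrac13\big)^2-\frac{1-v}6\Big]dv\\&=\Big(\frac9{32}-\frac8{81}-\frac16\Big)u^2+\Big(\frac13-\frac{32}{81}+\frac19\Big)u^3+\Big(\frac23-\frac49-\frac9{32}\Big)u^4\\&=\frac{u^2(41+128u-153u^2)}{2592}.\end{aligned}$$
The quadratic in the last line is concave, with values $41$ at $u=0$ and $16$ at $u=1$. Hence
$$K(s)\ge\frac{s^2}{162n}\ge K_0.\tag{A.2}$$
This proves the lemma. $\square$

### B. Proof of Theorem 2

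Translate so that $w_\star=0$ and $f_\star=0$. Put $\tau=2\sqrt{m\lambda}$, which is at most $1$ for small $\mu$. Let $\psi=h-\frac m2\|\cdot\|^2$. Then $\psi(0)=0$ and $\psi(x)\ge\frac12\delta\mu\|x\|^2$. Following the form of the potential in [6], define
$$V_j=\psi(x^{(j)})+\Pi_j,\qquad\Phi_j=V_j+m\|z_j\|^2.$$
Below, $C$ denotes constants depending only on $\lambda,t,\delta$. In both algorithms, $n_j$, $\varepsilon_j$ and $1/K_0$ are at most $C$.

Condition on the first $j-1$ loops. Write $y=y_j$, $z=z_{j-1}$, $\varepsilon=\varepsilon_{j-1}$ and $G=G_j$. Let $\ell=\sum_i\alpha_i\ell_i$ be the function from Lemma 2, and put $\bar x=\sum_i\alpha_ix_i$. Strong convexity and Jensen's inequality give $h(x)\ge\ell(x)+\frac m2\|x-\bar x\|^2$. Thus
$$\tilde\ell(x)=\ell(x)+\tfrac m2\|x-\bar x\|^2-\tfrac m2\|x\|^2$$
is an affine minorant of $\psi$ with slope $\bar g-m\bar x$. As in the proof of Theorem 1,
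$$\ell(y)-\tfrac m2\|y\|^2\le\tilde\ell(y)\le(1-\tau)V_{j-1}+\varepsilon\|\bar g-m\bar x\|^2+\tau\langle\bar g-m\bar x,z\rangle.$$
Since $\tau^2=4m\lambda$, Step 3 gives
$$m\|z_j\|^2=(1-\tau)m\|z\|^2-\tau\langle G-my,z\rangle+\lambda\|G+m(z-y)\|^2.$$
Combining these two relations with (4.2) and (3.2), we obtain
$$\mathbb E_j\Phi_j\le(1-\tau)\Phi_{j-1}-K_0\|g_1\|^2+\mathcal R,$$
where
$$\begin{aligned}\mathcal R={}&\tau m\langle y-\bar x,z\rangle+\tfrac m2\big(\|y\|^2-\|x^{(j)}\|^2\big)\\&+\varepsilon\big(\|\bar g-m\bar x\|^2-\|\bar g\|^2\big)+\lambda\,\mathbb E_j\big(\|G+m(z-y)\|^2-\|G\|^2\big).\end{aligned}$$

By (2.3), each of $\|G\|$, $\|y-\bar x\|$ and $\|y-x^{(j)}\|$ is at most $C\|g_1\|$. Put $\rho=\|y\|+\|z\|$. Expanding the squares and using Young's inequality gives, for small $\mu$,
$$\mathcal R\le C\big(m\|g_1\|\rho+m\|g_1\|^2+m^2\rho^2\big)\le K_0\|g_1\|^2+Cm^2\rho^2.$$
Moreover, $\rho\le\|\hat x_{j-1}\|+2\|z\|$ and
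$$\|\hat x_{j-1}\|^2\le2\|x^{(j-1)}\|^2+8\varepsilon\Pi_{j-1}.$$
The lower bound on $\psi$ therefore gives $m\rho^2\le C\Phi_{j-1}$. It follows that
$$\mathbb E_j\Phi_j\le(1-\tau+C\mu)\Phi_{j-1}.$$
By (2.1), $\Phi_0\le f(w_0)+mR^2\le\frac32R^2$. The last loop is full, so $\|\hat x_S\|^2\le2\Phi_S/(\delta\mu)$. The theorem follows. $\square$

### C. Proof of Theorem 3

A *run* is a maximal sequence of consecutive iterates joined by plain steps. Number the runs $0,\dots,J$. In Appendices C and D, $n_j$ denotes the number of iterates in run $j$, so that $\sum_jn_j=N+1$.

Fix $\delta\in(0,1)$ and put $\bar n=\lceil t/\delta\rceil$. Whenever a run reaches $\bar n$ iterates, count the next step as conjugate without changing it. This adds at most $N/\bar n\le\delta q$ conjugate steps. We may thus assume
$$1\le n_j\le\bar n,\qquad J+1\le Q:=\lfloor(1+\delta)q\rfloor+1.\tag{C.1}$$
We take $w_0=0$. The scaling $f\mapsto s^2f(\cdot/s)$ lets us choose $R$ freely.

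The next lemma uses a resisting oracle [20] and a chain related to that of [5]. The additional difficulty is that each slope must be fixed before the length of its run is known.

**Lemma 4.** *Let $\nu\ge0$. Suppose that a rule assigns positive numbers $c_j,r_j$ to the possible sequences of run lengths. Assume that $r_0=R^2$, that $r_{j+1}<r_j$, that $c_j$ and $r_{j+1}$ depend only on $n_0,\dots,n_{j-1}$, and that*
$$(c_j-c_{j+1})(r_j-r_{j+1})\ge n_j(c_j+\nu r_j)^2.\tag{C.2}$$
*Then every deterministic method has a $1$-smooth, $\frac\nu{1+\nu}$-strongly convex instance, with $\|w_\star\|=R$ and $f_\star=-\nu R^2/2$, on which*
$$\|w_N-w_\star\|^2\ge r_{J+1}.$$
*If $\nu=0$, then also $f(w_N)-f_\star\ge c_{J+1}$.*

*Proof.* Work in dimension $2N+2$. For $j\le J$, put
$$\xi_j=\sqrt{r_j-r_{j+1}},\qquad a_j=\frac{c_j+\nu r_{j+1}}{\xi_j},\qquad b_j=a_j+\nu\xi_j=\frac{c_j+\nu r_j}{\xi_j},$$
and let $\xi_{J+1}=\sqrt{r_{J+1}}$. Condition (C.2) says that $c_j-c_{j+1}\ge n_jb_j^2$.

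Once the first iterate of run $j$ is known, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to all iterates so far. Choose $e_{J+1}$ in the same way after $w_N$. Define
$$\pi_j(x)=c_j-a_j\langle e_j,x\rangle-\nu\sum_{l\le j}\xi_l\langle e_l,x\rangle\qquad(j\le J),$$
$$w_\star=\sum_{l\le J+1}\xi_le_l,\qquad\pi_{J+1}(x)=-\nu\langle w_\star,x\rangle.$$
Let $h_j=\frac\nu2\|\cdot\|^2+\max_{l\le j}\pi_l$, and let $f_j$ be its envelope. Set $h=h_{J+1}$ and $f=f_{J+1}$.

*The oracle.* During run $j$, answer with $f_j$, which is already determined. Its gradient at $w$ lies in $\operatorname{span}\{w,e_0,\dots,e_j\}$. When the method announces a conjugate step at iteration $k$, the number $n_j$ becomes known, and so do the coefficients of $\pi_{j+1}$. Answer with the restriction of $f_{j+1}$ to $E_k$. By rotational symmetry, this restriction is the same for every unit vector $e_{j+1}$ orthogonal to $E_k$ and to $e_0,\dots,e_j$.

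*Consistency.* Let $j\le J$ and $1\le i\le n_j$. Suppose that $x\perp e_l$ for all $l>j$, and that $\langle e_j,x\rangle\le(i-1)b_j$. Put $x^+=\operatorname{prox}_{h_j}(x)$. Then $(1+\nu)x^+-x$ is a convex combination of the vectors $-\nabla\pi_l$ with $l\le j$. Their $e_j$-components are $0$ or $b_j$. Hence $x^+\perp e_l$ for $l>j$, and $\langle e_j,x^+\rangle\le ib_j$. For $l>j$ it follows that
$$\pi_l(x^+)-\pi_j(x^+)\le c_{j+1}-c_j+a_j\langle e_j,x^+\rangle\le c_{j+1}-c_j+n_jb_j^2\le0.$$
Thus $h\ge h_j$ with equality at $x^+$. Therefore $\operatorname{prox}_h(x)=x^+$, and $f$ and $f_j$ have the same value and gradient at $x$.

The first iterate of run $j$ is orthogonal to $e_j$, so this argument applies inductively to all iterates of that run. With $j+1$ in place of $j$ and $i=1$, it also applies to every point of $E_k$ at the conjugate step ending run $j$. All answers are therefore consistent with $f$.

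*The error.* For $j\le J$,
$$\pi_j(w_\star)=c_j-a_j\xi_j-\nu(R^2-r_{j+1})=-\nu R^2=\pi_{J+1}(w_\star).$$
Hence $h\ge\frac\nu2\|\cdot\|^2+\pi_{J+1}$ with equality at $w_\star$, and $w_\star$ minimizes the right-hand side. So $w_\star$ minimizes $h$ and $f$, with value $-\nu R^2/2$. Since $w_N\perp e_{J+1}$, we have $\|w_N-w_\star\|^2\ge r_{J+1}$. If $\nu=0$, then (2.1) gives
$$f(w_N)\ge\pi_J(w_N^+)\ge c_J-n_Jb_J^2\ge c_{J+1}.\qquad\square$$

*Proof of part 1.* Take $\nu=0$, $r_j=Q+1-j$ and $c_j=1/A_j$, where
$$A_0=(1+\delta)\bar n/\delta,\qquad A_{j+1}=A_j+(1+\delta)n_j.$$
Condition (C.2) is equivalent to $A_{j+1}\le(1+\delta)A_j$, which holds by (C.1). Lemma 4 gives
$$\mathcal E^{\rm det}\ge\frac1{(Q+1)\big(A_0+(1+\delta)(N+1)\big)}.$$
Hence $\liminf_q tq^2\mathcal E^{\rm det}\ge(1+\delta)^{-2}$. Let $\delta\to0$.

*Proof of part 2.* Take $\nu=1/(\kappa-1)$ and $\sigma=(1+\delta)\sqrt{\nu t}$. Put $c_j=1/A_j$ and $r_j=1/(\nu B_j)$, where $A_0=B_0=1/(\nu R^2)$ and
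$$A_{j+1}=A_j+\sigma\frac{n_j}t(A_j+B_j),\qquad B_{j+1}=B_j+\sigma(A_j+B_j).$$
Note that $B_{j+1}$ does not depend on $n_j$. Condition (C.2) is equivalent to
$$\sigma^2\ge\nu t\,\frac{A_{j+1}}{A_j}\,\frac{B_{j+1}}{B_j}.\tag{C.3}$$
The ratio $A_{j+1}/B_{j+1}$ lies between $A_j/B_j$ and $n_j/t$. By induction, $1/t\le A_j/B_j\le\bar n$. Both fractions in (C.3) are therefore at most $1+2\sigma\bar n$. So (C.3) holds once $\kappa$ is large enough that $2\sigma\bar n\le\delta$.

The sum $A_j+B_j$ is multiplied by $1+\sigma(1+n_j/t)$ in run $j$. Hence
$$\frac{r_{J+1}}{R^2}\ge\frac12\exp\Big(-\sigma\sum_{j=0}^J\big(1+\tfrac{n_j}t\big)\Big)\ge\frac12\exp\big(-\sigma((2+\delta)q+2)\big).$$
Since $\delta$ is arbitrary and $\nu\kappa\to1$, part 2 follows. $\square$

### D. Proof of Theorem 4

Keep $w_0=0$ and (C.1), and put $\Delta=\delta^2$. Choose an integer $H$ with $(1-\delta)\Delta H(H-1)/2>\bar n$. Define
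$$u_l=\frac{H\Delta}\delta+l\Delta,\qquad M=\Big\lfloor Q+\sqrt{\frac{2Q(N+1)}{(1-\delta)\Delta}}\Big\rfloor+1.$$
Let $f$ be the envelope of
$$h(x)=\max\Big\{0,\ \max_{1\le l\le M}\frac{1-x[l]}{u_l}\Big\},$$
where $x[l]$ is the $l$-th coordinate of $x\in\mathbb R^M$. The all-ones vector is a minimizer, so we take $R^2=M$, and $f_\star=0$.

Fix any realization of a span method. Let $l_j$ be the largest index of a nonzero coordinate among the gradients at the iterates of runs $0,\dots,j$, and set $l_{-1}=0$. Run $j$ starts at a point supported on the first $l_{j-1}$ coordinates. Let $x_1,\dots,x_{n_j}$ be the images of its iterates under $\operatorname{prox}_h$.

Each proximal step increases coordinate $l$ by $\alpha_l/u_l$. Here $\alpha_l\ge0$, $\sum_l\alpha_l\le1$, and $\alpha_l>0$ only if piece $l$ is active at the new point. Consequently,
$$x_i[l]\ge0\quad(l>l_{j-1}),\qquad\sum_{l>l_{j-1}}u_l\,x_i[l]\le n_j.\tag{D.1}$$

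Suppose that $k=l_j-l_{j-1}>0$. Then piece $l_j$ is active at some $x_i$, so $h(x_i)\le1/u_{l_j}$. This implies
$$x_i[l]\ge1-\frac{u_l}{u_{l_j}}=\frac{(l_j-l)\Delta}{u_{l_j}}\qquad(l\le l_j).$$
Put $k'=\min\{k,H\}$. For $l_j-k'<l\le l_j$ we have $u_l/u_{l_j}\ge1-\delta$. Summing over these indices in (D.1) gives
$$n_j\ge(1-\delta)\Delta\,k'(k'-1)/2.$$
By the choice of $H$, we must have $k'=k$. Thus, in every run,
$$l_j-l_{j-1}\le1+\sqrt{\frac{2n_j}{(1-\delta)\Delta}}.$$
Summation and Cauchy–Schwarz yield $l_J<M$. The last coordinate of $\operatorname{prox}_h(w_N)$ is therefore zero, and (2.1) gives $f(w_N)/R^2\ge1/(Mu_M)$. Finally,
$$\lim_{q\to\infty}\frac{Mu_M}{q^2}=\Big(\delta(1+\delta)+\sqrt{\frac{2t(1+\delta)}{1-\delta}}\Big)^2.$$
This tends to $2t$ as $\delta\to0$. Letting $\delta$ decrease sufficiently slowly with $q$ proves the theorem. $\square$

### E. Proof of Theorem 5

We first find a substitute for (2.3), with $P$ in place of $h$. Put
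$$s_i=g_i-\nabla f(x_{i-1})\in\partial\varphi(x_i),\qquad d_i=\nabla f(x_{i-1})-\nabla f(x_i),$$
$$\beta_i=f(x_i)-f(x_{i-1})+\langle\nabla f(x_{i-1}),g_i\rangle\ge0.$$
Adding the tangent of $f$ at $x_{i-1}$ and the tangent of $\varphi$ at $x_i$ with slope $s_i$ shows that
$$\ell_i(x)=P(x_i)-\beta_i+\langle g_i,x-x_i\rangle$$
is a minorant of $P$. In particular, $P(x_{i-1})\ge P(x_i)+\Gamma_i-\beta_i$.

Smooth convexity gives $f(x_{i-1})\ge f(x_i)+\langle\nabla f(x_i),g_i\rangle+\frac12\|d_i\|^2$. Equivalently,
$$2\beta_i\le\Gamma_i-\|g_i-d_i\|^2.$$
Also $x_i=\operatorname{prox}_\varphi(x_i+s_i)$. Extend the trajectory by one step. Nonexpansiveness then gives $\|g_{i+1}\|\le\|s_i+\nabla f(x_i)\|=\|g_i-d_i\|$. Hence $0\le2\beta_i\le\Gamma_i-\Gamma_{i+1}$. The sequence $\Gamma_i$ is thus nonincreasing, and telescoping yields
$$\ell_i(x_i)\ge P(x_n)+\sum_{k=i+1}^n\Gamma_k-\tfrac12\Gamma_i.\tag{E.1}$$

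In the proof of Lemma 1 we now have $\langle g_T,D\rangle\ge I-\Gamma_T/2$. The bound on $\Pi$ in (4.1) therefore increases by $\Gamma_T/3$ when $T<n$. Identity (A.1) is unchanged. It remains to check that the coefficients $K(s)$ of Appendix A stay nonnegative.

If $T>s$, the last term of (E.1) reduces $\mathcal L(\mathbf 1_s)$ by $s/(4\theta)$. If $T\le s$, the total reduction is at most $\omega/2+1/3\le1$. There are three cases.

- In a random loop with $s<208$, we always have $T>s$. Hence $K(s)=s(s-1)/(4\theta)\ge0$.
- In a random loop with $s\ge208$, we still have $\{T\le s\}=\{U\le s/n\}$ and $n-T\le n(1-U)$. By (A.2),
$$K(s)\ge\frac{s^2}{162n}-\frac{9s}{32n}-\frac{s^2}{n^2}\ge\frac sn\Big(\frac s{162}-\frac{41}{32}\Big)\ge0.$$
- In the final full loop, $K(s)=s(s-1)/(4\theta)\ge0$ for $s<n$, and $K(n)=n-\theta-\frac12>0$.

Lemma 2 therefore holds for $P$ with $K_0=0$. The proof of Theorem 1 then gives
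$$\mathbb EP(\hat x_S)-P(w_\star)\le\frac{R^2}{\lambda(S+1)^2}.$$

Since $T\le nU+208$, Lemma 3 holds with $141$ in place of $3/2$. For large $t$, the budget argument of Corollary 1 thus permits every $\lambda\in[312,\frac{55}{48}(t-141))$. Plain steps do not increase $P$, and the first one already reduces the error to at most $R^2/2$. The event of exceeding the budget again contributes a negligible amount. Letting $\lambda$ approach the upper limit sufficiently slowly with $q$, we obtain the constant
$$\frac{48t}{55(t-141)}=\frac{48}{55}+O(1/t).\qquad\square$$
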